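# Efficiently Testing Sparse $GF(2)$ Polynomials with Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In relative-error property testing, the distance from $f:\{0,1\}^n\to\{0,1\}$ to another function is measured as a fraction of the number of satisfying assignments of $f$. The tester may query $f$ and may draw uniform satisfying assignments. We give an adaptive algorithm that tests in this model whether $f$ is an $s$-sparse $GF(2)$ polynomial. It uses $\mathrm{poly}(s,1/\epsilon)$ samples and queries, runs in time $n\cdot\mathrm{poly}(s,1/\epsilon)$, and has one-sided error. It needs no assumption on the degree or density of $f$. This strengthens the efficient testing theorem of Diakonikolas et al. [DLM+08], which concerns absolute distance and allows two-sided error.

We also show that the general "testing by implicit learning" theorem of [DLM+07] has no relative-error counterpart. For every sufficiently large constant $s$, testing unbounded fan-in formulas with $s$ gates, even of depth three, to relative error $1/13$ takes $\Omega(\log n)$ samples and queries in total.

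## 1 Introduction

**Background and motivation.** A basic question in property testing is whether an unknown Boolean function has a concise representation. Diakonikolas et al. [DLM+07] showed that $\mathrm{poly}(s,1/\epsilon)$ queries suffice for many representations of size $s$, including DNFs, decision trees, Boolean formulas and sparse polynomials. Their algorithm takes exponential time.

For $s$-sparse $GF(2)$ polynomials, Diakonikolas, Lee, Matulef, Servedio and Wan [DLM+08] achieved polynomial time as well. The query bounds have since been improved [CGM11, Bsh20, Bsh22, BH26]. In particular, Bshouty's polynomial-time testers use $\tilde O(s^2/\epsilon)$ queries in general and $\tilde O(s/\epsilon)$ queries when $\epsilon<s^{-3.404}$.

These results measure distance as a fraction of the whole cube. They say nothing about a function with few satisfying assignments, since it is already close to zero. A sum of $s$ monomials of degree $n/10$, for example, need not be distinguished from a random function of the same density.

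The *relative-error* model of Chen et al. [CDH+25] removes this limitation. It uses the distance
$$\operatorname{rel-dist}(f,g)=\frac{|f^{-1}(1)\,\triangle\, g^{-1}(1)|}{|f^{-1}(1)|}$$
and gives the tester uniform samples from $f^{-1}(1)$ in addition to queries.

Chen, Pires, Pitassi and Servedio gave relative-error testers with complexity independent of $n$ for conjunctions and decision lists [CPPS25a], and for juntas and their subclasses [CPPS25b]. In the latter paper they asked for a general extension to the classes of [DLM+07] that are only *approximated* by juntas. They later settled the query complexity of $s$-term DNFs up to a polynomial [CPPS26]. To our knowledge, no relative-error tester with complexity independent of $n$ was known for sparse polynomials, with any running time.

**Our results.** We show that sparse polynomials can be tested efficiently, in both queries and time, at every density.

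**Theorem 1.** *There is an adaptive algorithm that is given $s\ge1$, $\epsilon\in(0,1]$, query access to a nonzero $f:\{0,1\}^n\to\{0,1\}$, and independent uniform samples from $f^{-1}(1)$. It makes $\mathrm{poly}(s,1/\epsilon)$ oracle calls and runs in time $n\cdot\mathrm{poly}(s,1/\epsilon)$.*

- *If $f$ is an $s$-sparse $GF(2)$ polynomial, it always accepts.*
- *If $\operatorname{rel-dist}(f,g)>\epsilon$ for every $s$-sparse $GF(2)$ polynomial $g$, it rejects with probability at least $2/3$.*

Theorem 1 implies the main theorem of [DLM+08], now with one-sided error (Corollary 1). The method also gives the same guarantees for $s$-term monotone DNFs (Corollary 2). Our polynomial has large degree, and we do not improve the known query bounds in the standard model.

Our second result shows that no extension of the kind sought in [CPPS25b] covers all the classes of [DLM+07]. As in [DLM+07], a *formula* is a tree of unbounded fan-in AND and OR gates with literals at the leaves. Its *size* is the number of gates.

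**Theorem 2.** *Let $s$ be a sufficiently large constant. Let $\mathcal C$ be any class that contains all depth-three formulas of size at most $s$ and is contained in the formulas of size at most $s^{3/2}$. For all sufficiently large $n$, every relative-error tester for $\mathcal C$ with $\epsilon=1/13$ makes more than $\frac13\log_2 n$ oracle calls. This holds even for adaptive testers with two-sided error.*

A nearly logarithmic relative-error lower bound was known for halfspaces [CDH+26]. Unlike halfspaces, the classes in Theorem 2 are approximated by juntas of constant size in the standard model.

**Techniques.** The tester of [DLM+08] removes long monomials by setting variables of low influence to zero, and then implicitly learns the junta that remains. With relative error every monomial may be long, and such a restriction erases the function. Polynomials also present a difficulty that DNFs do not, because monomials cancel. In $x_1+x_1x_2$, no satisfying assignment satisfies the second monomial.

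Our tester never isolates individual variables. It uses the matrix $f(x\wedge y)$, whose rank is at most the sparsity of $f$, to build black boxes $\chi_1,\dots,\chi_r$ that are candidates for the monomials of $f$. Whenever these boxes behave unlike monomials summing to $f$, we find a submatrix of larger rank. This can happen only $s+1$ times.

That step draws on familiar ideas. These include learning by meets [SS96], learning from Hankel matrices [BBB+00], and flat extensions of moment matrices [CF96, LM09]. Hankel matrices were used to test sparsity over large fields, under a degree promise, in [GJR10]. Parnas, Ron and Samorodnitsky [PRS02] earlier tested monotone DNFs by building black boxes for their terms.

**Current approach.** The main difficulty is to verify the boxes. Samples can show that they account for the ones of $f$. We must also show that the corresponding polynomial has few *other* ones. For this we need uniform points of subcubes that are exponentially small and that we cannot afford to identify.

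We generate such points as follows. Take several samples accepted by $\chi_i$, and re-randomize one of them on every coordinate where another has a zero. We show that a noticeable probability of landing back in $f^{-1}(1)\cap\chi_i^{-1}(1)$ forces this set to be dense in a subcube. Moreover, after a bounded number of corrections, the new point is nearly uniform in that subcube. An inequality of Karpinski and Luby [KL93], which [DLM+08] used to bound influences, supplies the noticeable probability.

**Organization.** Section 2 gives background and describes the black boxes. Section 3 states our main technical result, Theorem 3. Section 4 presents the tester and proves Theorem 1. Appendix A proves Theorem 3, Appendix B proves the algebraic lemmas, and Appendix C proves Theorem 2.

## 2 Preliminaries and Background

**Polynomials.** A *monomial* is a product of variables, possibly empty. A function is *$s$-sparse* if it is a $GF(2)$ sum of at most $s$ monomials. Unless stated otherwise, "$\epsilon$-far" means at relative distance greater than $\epsilon$. We write $A=f^{-1}(1)$, and a *sample* is a uniform element of $A$.

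**Notation.** Points are ordered coordinatewise, and the *meet* $x\wedge y$ is their coordinatewise AND. The all-ones point is $\mathbf 1$. Let $Z(x)=\{v:x_v=0\}$.

For $U\subseteq[n]$, let $Q(x,U)$ be the subcube of points that agree with $x$ outside $U$. To *re-randomize $x$ on $U$* is to draw a uniform point of $Q(x,U)$. An *up-cube* is the set of points satisfying a monomial. Its *free* coordinates are those not in the monomial.

**Two facts about sparse polynomials.** For a set $S$ of points, let $\operatorname{rk}(S)$ be the $GF(2)$ rank of the matrix $(f(a\wedge b))_{a,b\in S}$.

**Lemma 1.** *If $f$ is $s$-sparse, then $\operatorname{rk}(S)\le s$ for every $S$.*

*Proof.* A monomial $T$ satisfies $T(a\wedge b)=T(a)T(b)$, so it contributes a matrix of rank at most one. ∎

**Lemma 2 ([KL93], Corollary 1).** *If $g$ is $s$-sparse and $g(0,\dots,0)=1$, then $g=1$ on at least a $1/s$ fraction of the cube.*

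This is the cited result applied to $g+1$, which has no constant term and at most $s-1$ monomials.

### 2.1 Black boxes for the monomials

**Definition 1.** A *frame of size $r$* consists of a set $S\ni\mathbf 1$ of points and a matrix $Y\in GF(2)^{S\times r}$ of rank $r$ such that
$$f(a\wedge b\wedge c)=\sum_{k=1}^rY_{ak}Y_{bk}Y_{ck}\qquad\text{for all }a,b,c\in S.\tag{1}$$
Fix a matrix $L$ with $LY=I$. The *boxes* of the frame are the components $\chi_1,\dots,\chi_r$ of
$$\chi(x)=L\cdot\big(f(a\wedge x)\big)_{a\in S}.$$

Evaluating all the boxes at a point takes $|S|$ queries. Setting $c=b$ in (1) gives $(f(a\wedge b))_{a,b}=YY^{\mathsf T}$. Hence $r=\operatorname{rk}(S)$, and $\chi_k(a)=Y_{ak}$ for $a\in S$. In particular, the boxes restrict to distinct nonzero functions on $S$. We allow $r=0$.

**Definition 2.** A *defect* of functions $\chi_1,\dots,\chi_r$ is a pair of points $p,x$ such that $f(x)\ne\sum_k\chi_k(x)$, or $\chi_k(p\wedge x)\ne\chi_k(p)\chi_k(x)$ for some $k$.

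The next two lemmas hold for arbitrary $f$. They are proved in Appendix B.

**Lemma 3.** *There is a deterministic procedure* **Fit** *that, given $S\ni\mathbf 1$, finds $S'\supseteq S$ and either reports that $\operatorname{rk}(S')>s$ or returns a frame on $S'$. It adds at most two points each time it increases the rank. It uses $\mathrm{poly}(s,|S|)$ queries and $n\cdot\mathrm{poly}(s,|S|)$ time.*

**Lemma 4.** *Let $p,x$ be a defect of the boxes of a frame of size $r$ on $S$. Then every frame on a set containing $S\cup\{p,x\}$ has size greater than $r$.*

## 3 On verifying monomials that are given as black boxes

In this section $\chi_1,\dots,\chi_r$ are arbitrary Boolean functions. We keep a *log* of points, and record the values of $f$ and of all the $\chi_j$ at each one. A point is *$j$-positive* if $\chi_j$ equals 1 on it.

**Definition 3.** A log is *coherent* if both of the following hold.

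1. Every logged $x$ has $f(x)=\sum_j\chi_j(x)$.
2. For each $j$, every logged point that lies above the meet of the logged $j$-positive points is $j$-positive.

An incoherent log stays incoherent when points are added. Our logs always contain a $j$-positive point for each $j$.

**Lemma 5.** *Given an incoherent log of $m$ points, one can find a defect with at most $m$ further evaluations of $\chi$.*

*Proof.* A violation of the first condition is a defect. Suppose that $x$ violates the second condition for $j$. Let $p_1,p_2,\dots$ be the logged $j$-positive points, and let $a$ be their meet. Evaluate $\chi_j$ at $p_1,\ p_1\wedge p_2,\ \dots,\ a$. The first zero value, if there is one, gives a defect. Otherwise $\chi_j(a\wedge x)=\chi_j(a)=1$, whereas $\chi_j(a)\chi_j(x)=0$. ∎

The procedure **Explore** in Figure 1 searches for an incoherent log. Its parameters are
$$\ell=\lceil\log_2 4s\rceil,\qquad \theta=\frac1{4s\ell},\qquad \kappa=\frac{\epsilon}{4s^3},\qquad \sigma=\frac{\epsilon}{100s^5},\qquad \delta=\sigma^2,$$
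$$t=\Big\lceil\frac2\theta\ln\frac1\delta\Big\rceil,\qquad N=\Big\lceil\frac{8(t+1)}\kappa\Big\rceil,\qquad P=s^2+s\ell+1,\qquad R=P\Big\lceil\frac{\ln(3(s+1)P)}\delta\Big\rceil .$$

---

**Explore**$(\chi_1,\dots,\chi_r,S)$. Start a new log containing $S$. Perform $R$ rounds of the following steps, and return the log.

1. For each $j$, let $a_j$ be the meet of the logged $j$-positive points. These points stay fixed during the round.
2. Log one sample.
3. For each $i\in[r]$, call **Draw**$(i)$ twice. If both calls succeed, with outputs $z$ and $z'$:
   - (a) re-randomize $z$ on $Z(z')$ and log the result $z''$;
   - (b) for every $k$ with $\chi_k(z)=1$, call **Probe**$(z,Z(a_k))$.

**Draw**$(i)$.

1. Log $N$ fresh samples. Fail if fewer than $t+1$ of them are $i$-positive.
2. Let $x,y^1,\dots,y^t$ be the first $t+1$ that are $i$-positive. Set $U=Z(a_i\wedge y^1\wedge\dots\wedge y^t)$.
3. Call **Probe**$(x,U)$. Then log and return a fresh uniform point of $Q(x,U)$.

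**Probe**$(x,U)$.

1. Log independent uniform points $w,w'\in Q(x,U)$.
2. Log the point $\bar w$ obtained from $w$ by flipping every coordinate in $U$.
3. Re-randomize $w$ on $Z(w')\cap U$ and log the result $w''$.

---

**Fig. 1.** The procedure **Explore** and its subroutines.

**Theorem 3.** *Let $0\le r\le s$, and let $\chi_1,\dots,\chi_r$ be Boolean functions whose restrictions to $S$ are distinct and nonzero. If $f$ is $\epsilon$-far from every $s$-sparse polynomial, then* **Explore** *returns an incoherent log with probability at least $1-\frac1{3(s+1)}$.*

*The same holds with OR in place of the sum in Definition 3, and with monotone DNFs of at most $s$ terms in place of $s$-sparse polynomials.*

Informally, **Draw**$(i)$ tries to sample the up-cube of the $i$-th monomial. We only need it to work for minimal monomials that are satisfied by a noticeable fraction of $A$. **Probe** forces $f$ to be dense in these up-cubes. Step 3(a) checks that every box looks like a monomial inside them. Step 3(b) checks that a minimal monomial that is rarely satisfied in $A$ is also rarely satisfied in them.

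## 4 The testing algorithm Test-Rel-Poly

---

**Test-Rel-Poly**$(f,s,\epsilon)$. Set $S=\{\mathbf 1\}$ and repeat:

1. Run **Fit** on $S$. If it reports rank greater than $s$, **reject**. Otherwise replace $S$ by the set of the returned frame, and let $\chi_1,\dots,\chi_r$ be its boxes.
2. Run **Explore**$(\chi_1,\dots,\chi_r,S)$. If the log is coherent, **accept**.
3. Find a defect $p,x$ using Lemma 5, and add $p$ and $x$ to $S$.

---

**Fig. 2.** The algorithm **Test-Rel-Poly**.

The following three subsections prove Theorem 1.

### 4.1 Time and query complexity

By Lemma 4 the frame size increases in each iteration. Hence **Explore** is called at most $s+1$ times, and $|S|=O(s)$ throughout by Lemma 3.

Each call has $R=\tilde O(s^{12}/\epsilon^2)$ rounds. A round logs $O(sN+s^2)=\tilde O(s^5/\epsilon)$ points, at a cost of $O(s)$ queries each. So these calls use $\tilde O(s^{19}/\epsilon^3)$ samples and queries in total. **Fit** uses $\mathrm{poly}(s)$ queries. All other work consists of coordinatewise operations on points and linear algebra of dimension $\mathrm{poly}(s)$. The running time is therefore $n\cdot\mathrm{poly}(s,1/\epsilon)$.

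### 4.2 Completeness

The algorithm rejects only after finding a set of rank greater than $s$. By Lemma 1, it never rejects an $s$-sparse polynomial.

### 4.3 Soundness

Suppose that $f$ is $\epsilon$-far from every $s$-sparse polynomial. The boxes of each frame satisfy the hypotheses of Theorem 3. Each call to **Explore** therefore causes acceptance with probability at most $\frac1{3(s+1)}$, whatever happened earlier. There are at most $s+1$ calls, so the algorithm accepts with probability at most $1/3$. ∎

### 4.4 Two consequences

**Corollary 1.** *In the standard model, $s$-sparse $GF(2)$ polynomials can be tested with one-sided error, $\mathrm{poly}(s,1/\epsilon)$ queries, and $n\cdot\mathrm{poly}(s,1/\epsilon)$ time.*

*Proof.* Suppose that **Test-Rel-Poly** uses at most $q$ samples. Simulate each one by querying up to $\lceil\ln(12q)/\epsilon\rceil$ uniform points, and accept if none satisfies $f$.

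If $f$ has absolute distance greater than $\epsilon$ from the class, then its density and its relative distance both exceed $\epsilon$. It is therefore rejected with probability at least $2/3-1/12$. Two independent runs suffice. ∎

**Corollary 2.** *Theorem 1 also holds for monotone DNFs with at most $s$ terms, with the constant functions included in the class.*

*Proof.* Maintain a list $S=\{b_1,\dots,b_r\}$, initially empty, with $f(b_i)=1$ and $f(b_i\wedge b_j)=0$ for $i\ne j$. Run **Explore** with $\chi_j(x)=f(b_j\wedge x)$, using OR in Definitions 2 and 3. Accept if the log is coherent. Otherwise find a defect.

- If $f(x)=1$ and every $\chi_j(x)=0$, append $x$ to the list.
- If $\chi_j(p)=\chi_j(x)=1$ and $\chi_j(p\wedge x)=0$, replace $b_j$ by the two points $b_j\wedge p$ and $b_j\wedge x$.

Any other defect shows that $f$ is not monotone, and so does any failure of the invariant for the new list. Reject in these cases. Reject also if $r>s$, since no two points of the list can satisfy the same term. The list grows in every iteration, so soundness follows from Theorem 3 as in Section 4.3. ∎

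## 5 Conclusion and future directions

Sparse $GF(2)$ polynomials remain efficiently testable under relative error, while formulas of constant size lose their dimension-free testers.

The most immediate open problem is quantitative. The known lower bounds for sparse polynomials are nearly linear in $s$ [BBM12], far below our upper bound. Do $\tilde O(s/\epsilon)$ oracle calls suffice with relative error?

The proof of Theorem 2 uses terms that contain opposite literals, and it uses the fact that a formula has few wires between gates. We do not know whether there is a similar lower bound for monotone formulas or for general circuits.

## A Proof of Theorem 3

Section A.1 studies re-randomization of an arbitrary set. Section A.2 analyzes one round of **Explore**. Section A.3 combines the rounds.

### A.1 Re-randomizing a random element of a set

For nonempty $B\subseteq\{0,1\}^n$, write $p_v(B)=\Pr_{x\in B}[x_v=0]$. The Fourier computation below is the one behind the independence test of [FKR+04].

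**Lemma 6.** *Let $x$ be uniform in $B$, let $U$ be a random set independent of $x$, and let $x'$ be $x$ re-randomized on $U$.*

1. *The point $x'$ takes each value with probability at most $1/|B|$.*
2. *If $U$ always contains $d$ coordinates with $p_v(B)<\eta$, then $\Pr[x'\in B]\le2^{-d}+d\eta$.*
3. *Suppose that $\Pr[v\notin U]\le\lambda$ for every $v$ in a fixed set $F$. Let $x^F$ be $x$ re-randomized on $F$. Then $\Pr[x'\in B]\le\lambda+(1-\lambda)\Pr[x^F\in B]$.*
4. *In the setting of part 3, suppose also that $B$ lies in the up-cube $M$ with free set $F$, and that $U\subseteq F$ always. Then $x'$ is within total variation distance $\frac\lambda2\sqrt{|M|/|B|}$ of uniform on $M$.*

*Proof.* For fixed $U$ we have
$$\Pr[x'=z]=\frac{|B\cap Q(z,U)|}{|B|\,2^{|U|}}\le\frac1{|B|}.$$
This proves part 1. It also gives $\Pr[x'\in B,\ x'_v=0]\le p_v(B)$ for every $v$. For fixed $U$, the $d$ coordinates in part 2 all equal 1 in $x'$ with probability $2^{-d}$. A union bound proves part 2.

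For part 3, let $w_\alpha=\widehat{1_B}(\alpha)^2/\mathbb E[1_B]$. These weights sum to 1 by Parseval's identity. Averaging over the coordinates in $U$ deletes exactly the Fourier coefficients whose index meets $U$. Therefore
$$\Pr[x'\in B]=\sum_\alpha w_\alpha\Pr[\alpha\cap U=\emptyset],\qquad \Pr[x^F\in B]=\sum_{\alpha\cap F=\emptyset}w_\alpha .$$
If $\alpha$ meets $F$, then $\Pr[\alpha\cap U=\emptyset]\le\lambda$. This proves part 3.

For part 4, let $\varphi$ and $\psi$ be the densities of $x$ and $x'$ with respect to the uniform measure on $M$. Then $\hat\psi(\alpha)=\hat\varphi(\alpha)\Pr[\alpha\cap U=\emptyset]$ for $\alpha\subseteq F$. Hence
$$\|\psi-1\|_1\le\|\psi-1\|_2\le\lambda\|\varphi\|_2=\lambda\sqrt{|M|/|B|}.\qquad∎$$

Lemma 6 gives a three-point test for monomials. Other tests for monomials appear in [PRS02, CPPS25a]. We use this one because each of its failures makes the log incoherent.

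**Lemma 7.** *Let $\chi$ be a Boolean function on a cube. Let $z,z'$ be independent uniform points, and let $z''$ be $z$ re-randomized on $Z(z')$. Suppose that*
$$\Pr[\chi(z)=\chi(z')=1,\ \chi(z'')=0]\le\pi.$$
*Then $\chi$ differs from the zero function, or from some monomial, on at most a $5\sqrt\pi$ fraction of the cube.*

*Proof.* Let $B=\chi^{-1}(1)$ have density $\mu$. If $\mu\le4\sqrt\pi$, use the zero function. Otherwise put $\gamma=\pi/\mu^2<1/16$. Conditioned on $z,z'\in B$, we have $z''\in B$ with probability at least $1-\gamma$.

Let $F=\{v:p_v(B)\ge1/4\}$, and let $M$ be the up-cube with free set $F$. For each fixed $z'\notin M$, Lemma 6(2) with $d=1$ shows that $z''\notin B$ with probability at least $1/4$. Thus $|B\setminus M|\le4\gamma|B|$.

Lemma 6(3) with $\lambda=3/4$ gives $\Pr[z^F\in B]\ge1-4\gamma$, where $z$ is uniform in $B$. When $z\in M$, the point $z^F$ is uniform in $M$. It follows that $|B\cap M|\ge(1-8\gamma)|M|$. So $|M|\le2|B|$ and $|M\setminus B|\le16\gamma|B|$.

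The density of $B\triangle M$ is therefore at most $20\gamma\mu=20\pi/\mu\le5\sqrt\pi$. ∎

We always have $z''\ge z\wedge z'$. So if the event in Lemma 7 occurs for a box at three logged points, the log is incoherent.

### A.2 A single round

Let $B_i=A\cap\chi_i^{-1}(1)$. Call $i$ *heavy* if $|B_i|\ge\kappa|A|$, and *light* otherwise. For heavy $i$, call a coordinate $v$ *$i$-rare* if $p_v(B_i)<\theta$. These notions do not depend on the log.

Write $i\preceq j$ if every logged $j$-positive point is $i$-positive. This is a partial order, because the boxes are distinct on $S$. As the log grows, the order can only lose pairs, and each $a_i$ can only gain zeros.

**Definition 4.** A round is *productive* if at least one of the following happens.

1. The log is incoherent at the end of the round.
2. The order $\preceq$ loses a pair.
3. For some heavy $i$ such that $a_i$ has fewer than $\ell$ zeros at $i$-rare coordinates, the number of such zeros increases.

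For the rest of this subsection, fix the log at the start of a round, and **assume that the round is productive with probability at most $\delta$.** The order $\preceq$ and the points $a_i$ refer to this fixed log. We will show that $f$ is close to a sparse polynomial.

**Lemma 8.** *Let $i$ be minimal under $\preceq$. Consider a call* **Probe**$(x,U)$ *in which $x$ is a logged $i$-positive point and $U=Z(a)$, where $a$ is the meet of $a_i$ with zero or more logged $i$-positive points. Let $\pi$ be the probability, given everything before the call, that the log is incoherent after it. Then $B_i$ has density at least $1/s-5s\sqrt\pi$ in $Q(x,U)$.*

*Proof.* The least point of $Q=Q(x,U)$ is $x\wedge a$, which is a meet of logged $i$-positive points. Logging $w\in Q$ therefore causes incoherence unless $\chi_i(w)=1$ and $f(w)=\sum_j\chi_j(w)$. So both equations hold on all but a $\pi$ fraction of $Q$.

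Identify $Q$ with $\{0,1\}^U$. By Lemma 7, each $\chi_j$ with $j\ne i$ differs on at most a $5\sqrt\pi$ fraction of $Q$ from a function $T_j$ that is zero or a monomial.

Suppose first that some $T_j$ is the constant 1. Then $w$ and $\bar w$ are both $j$-positive with probability at least $1-10\sqrt\pi$. Since $i$ is minimal, some logged point $u$ is $i$-positive and not $j$-positive. We have
$$u\ge a_i\ge x\wedge a=w\wedge\bar w,$$
so this event causes incoherence. Thus $\pi\ge1-10\sqrt\pi$, and $\sqrt\pi\ge1/11$. As $s\ge r\ge2$, the claimed bound is negative and holds trivially.

Otherwise every $T_j$ vanishes at the least point of $Q$. By Lemma 2, the polynomial $1+\sum_{j\ne i}T_j$ equals 1 on at least a $1/s$ fraction of $Q$. In the OR case, the corresponding function equals 1 everywhere. Removing the exceptional points leaves a subset of $B_i$ of density at least
$$1/s-\pi-5(s-1)\sqrt\pi\ \ge\ 1/s-5s\sqrt\pi.\qquad∎$$

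For any particular call in the round, set $\pi=0$ when the call is not made. Our assumption gives $\mathbb E[\pi]\le\delta$. By Jensen's inequality,
$$\mathbb E[\sqrt\pi]\le\sigma.\tag{2}$$

Let $H$ be the set of indices that are both minimal and heavy. For $i\in H$, define the up-cube
$$M_i=\{x:\ x_v=1\text{ for every $i$-rare }v\notin Z(a_i)\}.$$
The algorithm does not know $M_i$. The next lemma shows that it nevertheless samples from it.

**Lemma 9.** *For every $i\in H$:*

1. *logging an $i$-positive point outside $M_i$ makes the round productive;*
2. *$|M_i|\le2s|A|$;*
3. *the output of* **Draw**$(i)$*, with failure counted as an outcome, is within total variation distance $3s\delta$ of uniform on $M_i$.*

*Proof.* The expected number of $i$-positive samples in **Draw**$(i)$ is at least $8(t+1)$. By a Chernoff bound, the call fails with probability at most $e^{-(t+1)}\le\delta$. Conditioned on success, the points $x,y^1,\dots,y^t$ are independent and uniform in $B_i$. Let $z$ be the output. Lemma 8 and (2) give
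$$\Pr[\text{success and }z\in B_i]\ge\frac{1-\delta}s-5s\sigma\ge\frac3{4s}.\tag{3}$$

If $Z(a_i)$ contained $\ell$ coordinates that are $i$-rare, Lemma 6(2) would bound this probability by $2^{-\ell}+\ell\theta\le\frac1{2s}$. So it contains fewer than $\ell$. An $i$-positive point outside $M_i$ adds another one. This proves part 1.

Let $\mathcal E$ be the event that the call succeeds and $x,y^1,\dots,y^t$ all lie in $M_i$. By part 1, $\Pr[\mathcal E]\ge1-2\delta$. In particular, $B'=B_i\cap M_i$ satisfies $|B'|\ge(1-2\delta)|B_i|$.

Condition on $\mathcal E$. The $t+1$ points are now independent and uniform in $B'$. The set $U$ is contained in the free set $F$ of $M_i$, so $z\in M_i$. Each $v\in F$ either lies in $Z(a_i)\subseteq U$, or satisfies $p_v(B')\ge\theta-2\delta\ge\theta/2$. In both cases
$$\Pr[v\notin U\mid\mathcal E]\le e^{-\theta t/2}\le\delta.$$
By (3) and Lemma 6(3),
$$\frac3{4s}-2\delta\ \le\ \Pr[z\in B'\mid\mathcal E]\ \le\ \delta+\frac{|B'|}{|M_i|}.$$
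Hence $|M_i|\le2s|B'|$, which proves part 2. By Lemma 6(4), the distance in part 3 is at most $2\delta+\frac\delta2\sqrt{2s}\le3s\delta$. ∎

**Lemma 10.** *If $k$ is minimal and light, and $i\in H$, then $|M_i\cap\chi_k^{-1}(1)|\le(s\kappa+12s^3\sigma)|A|$.*

*Proof.* Let $c$ be the fraction of $M_i$ that is $k$-positive. Let $d(z)$ be the density of $B_k$ in $Q(z,Z(a_k))$. Let $\mathcal E$ be the event that Step 3(b), for the index $i$, calls **Probe** for $k$.

By Lemma 9(3), $\Pr[\mathcal E]\ge c-6s\delta$. So Lemma 8 and (2) give
$$\mathbb E[d(z)1_{\mathcal E}]\ge\frac{c-6s\delta}s-5s\sigma.$$
If $z$ were uniform in $M_i$, Lemma 6(1) would give $\mathbb E[d(z)]\le|B_k|/|M_i|$. Using Lemma 9(3) again,
$$\mathbb E[d(z)1_{\mathcal E}]\le\frac{|B_k|}{|M_i|}+3s\delta.$$
Together these imply $c\le s|B_k|/|M_i|+6s^2\sigma$. Multiply by $|M_i|$, and use $|B_k|<\kappa|A|$ and $|M_i|\le2s|A|$. ∎

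**Lemma 11.** *There are functions $T_1,\dots,T_r$, each zero or a monomial, such that $h=\sum_jT_j$ satisfies $\operatorname{rel-dist}(f,h)<\epsilon$. In the OR case the same holds with $h=\bigvee_jT_j$.*

*Proof.* For each $j$, choose a minimal index $i(j)\preceq j$. If $i(j)$ is light, set $T_j=0$.

Otherwise let $i=i(j)\in H$. The pair $(z,z')$ in Step 3 is within distance $6s\delta$ of two independent uniform points of $M_i$. Because of Step 3(a), Lemma 7 applies to the restriction of $\chi_j$ to $M_i$, with $\pi=7s\delta$. We obtain a function $T_j$ that is zero or a monomial, vanishes outside $M_i$, and satisfies
$$|\{x\in M_i:\chi_j(x)\ne T_j(x)\}|\le5\sqrt{7s\delta}\,|M_i|\le28s^2\sigma|A|.\tag{4}$$

Both $f$ and $h$ vanish outside $W=A\cup\bigcup_{i\in H}M_i$. We discard three sets of points from $W$.

*First,* discard every $x$ for which one of the following holds:

- $f(x)\ne\sum_j\chi_j(x)$;
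- $x$ is $j$-positive but not $i$-positive, for some $i\preceq j$;
- $x$ is $i$-positive and lies outside $M_i$, for some $i\in H$.

Logging any such point makes the round productive. By Step 2, these points form at most a $\delta$ fraction of $A$. By Lemma 9(3), they form at most a $4s\delta$ fraction of each $M_i$. So at most $9s^3\delta|A|$ points are discarded.

*Second,* discard the points counted in (4). There are at most $28s^3\sigma|A|$ of them in total.

*Third,* discard the points that are $k$-positive for some light minimal $k$. By Lemma 10, their number is at most
$$s\big(\kappa+s(s\kappa+12s^3\sigma)\big)|A|\le(2s^3\kappa+12s^5\sigma)|A|.$$

Let $x$ be a remaining point. We claim that $\chi_j(x)=T_j(x)$ for every $j$. If $i(j)$ is light, or if $i(j)\in H$ and $x\notin M_{i(j)}$, then $x$ is not $i(j)$-positive. It is therefore not $j$-positive, and both values are zero. If $x\in M_{i(j)}$, equality holds because of the second discarded set.

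It follows that $f(x)=h(x)$ at every remaining point. Hence
$$\operatorname{rel-dist}(f,h)\le2s^3\kappa+49s^5\sigma=0.99\,\epsilon.$$
The argument is unchanged when the sums over $j$ are replaced by ORs. ∎

### A.3 Proof of Theorem 3

Suppose that $f$ is $\epsilon$-far from the class. By Lemma 11, every round is productive with probability greater than $\delta$, whatever the log is at its start.

Divide the $R$ rounds into $P$ equal batches. A given batch contains no productive round with probability at most $(1-\delta)^{R/P}\le\frac1{3(s+1)P}$. So with probability at least $1-\frac1{3(s+1)}$, there are at least $P$ productive rounds.

The second event in Definition 4 occurs at most $s^2$ times, and the third at most $s\ell$ times. Since $P=s^2+s\ell+1$, the first event must occur, and the final log is incoherent. ∎

## B Constructing and enlarging frames

*Proof of Lemma 3.* Let $S^2=\{a\wedge b:a,b\in S\}$, which contains $S$. The procedure stops and reports as soon as $\operatorname{rk}(S)>s$.

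Suppose that $\operatorname{rk}(S^2)>\operatorname{rk}(S)$. Take a largest nonsingular submatrix indexed by points of $S$. Its Schur complement in the matrix for $S^2$ is nonzero, so it extends to a larger nonsingular submatrix by one row and one column. Add the two corresponding points to $S$, and repeat. This happens at most $s+1$ times.

We may now assume that $\operatorname{rk}(S^2)=\operatorname{rk}(S)=r\le s$. Give the space of formal sums of points of $S^2$ the bilinear form $\langle u,v\rangle=f(u\wedge v)$. Let $E$ be the quotient by its radical, and write $[u]$ for the class of $u$. Then $\dim E=r$, the form on $E$ is nondegenerate, and the classes $[a]$ with $a\in S$ span $E$.

For $p\in S$, define a linear map $D_p$ on $E$ by $D_p[a]=[p\wedge a]$ for $a\in S$. This is well defined. Indeed, if $\sum_ac_a[a]=0$, then for every $b\in S$,
$$\Big\langle\sum_ac_a[p\wedge a],[b]\Big\rangle=\Big\langle\sum_ac_a[a],[p\wedge b]\Big\rangle=0.$$
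The same identity shows that $D_p$ is self-adjoint. Consequently, for $p,q,a,b\in S$,
$$\langle D_pD_q[a],[b]\rangle=\langle[q\wedge a],[p\wedge b]\rangle=f(p\wedge q\wedge a\wedge b).$$
So the maps $D_p$ are commuting idempotents. The space $E$ is the direct sum of their joint eigenspaces, and these are orthogonal by self-adjointness.

Write $[\mathbf 1]=\sum_ke_k$, with the $e_k$ nonzero and in distinct joint eigenspaces. Let $Y_{ak}$ be the eigenvalue of $D_a$ on $e_k$. Then
$$[a]=D_a[\mathbf 1]=\sum_kY_{ak}e_k.$$
The classes $[a]$ span $E$, so the $e_k$ form a basis and $Y$ has rank $r$. Nondegeneracy gives $\langle e_k,e_k\rangle=1$. Finally,
$$f(a\wedge b\wedge c)=\langle D_a[b],[c]\rangle=\sum_kY_{ak}Y_{bk}Y_{ck}.$$
Thus $(S,Y)$ is a frame. Each rank computation uses at most $|S|^4$ queries, and the rest is linear algebra over $GF(2)$. ∎

*Proof of Lemma 4.* Let $(S,Y)$ be the old frame, with left inverse $L$, and let $(S',Y')$ be the new one. Its size is $\operatorname{rk}(S')\ge r$. Suppose for contradiction that it equals $r$.

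Let $O$ be the $r\times r$ matrix obtained by applying $L$ to the rows of $Y'$ indexed by $S$. Both frames satisfy (1) on $S$. Applying $L$ in each of the three indices gives
$$\sum_kO_{ik}O_{jk}O_{lk}=\begin{cases}1&\text{if }i=j=l,\\0&\text{otherwise.}\end{cases}$$
Taking $l=j$ shows that $OO^{\mathsf T}=I$, so the rows of $O$ form a basis. For $i\ne j$, the entrywise product of rows $i$ and $j$ is orthogonal to every row, and hence is zero. The $r$ rows thus have disjoint nonempty supports, so $O$ is a permutation matrix.

Write $Y'_w$ for row $w$ of $Y'$, viewed as a column vector, and write $*$ for the entrywise product. Equation (1) for the new frame gives
$$\chi(p)=OY'_p,\qquad\chi(x)=OY'_x,\qquad\chi(p\wedge x)=O(Y'_p*Y'_x),\qquad f(x)=\sum_kY'_{xk}.$$
Since $O$ is a permutation matrix, $p,x$ is not a defect. This is a contradiction. ∎

## C Proof of Theorem 2

Let $k=\lfloor(s-3)/2\rfloor$ and $m=\lfloor n/(3k)\rfloor$. Fix a nonempty set $G\subseteq[k]^2$, to be chosen below.

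A *layout* consists of pairwise disjoint sets $X_1,\dots,X_k\subseteq[n]$ and pairwise disjoint sets $Y_1,\dots,Y_k\subseteq[n]$, with $X_i\cap Y_j=\emptyset$ whenever $(i,j)\in G$. Coordinates in none of these sets are *unused*. Let $Q_{ij}$ be the set of points that equal 1 on $X_i$ and 0 on $Y_j$. The function of the layout is the indicator of $\bigcup_{(i,j)\in G}Q_{ij}$.

We use two layouts in which all $2k$ sets have size $m$.

- In the *yes-layout*, $|X_i\cap Y_j|=1$ for every $(i,j)\notin G$.
- In the *no-layout*, all $2k$ sets are disjoint.

In the yes-layout, $Q_{ij}$ is empty for $(i,j)\notin G$. Its function is therefore
$$\Big(\bigvee_{i}\bigwedge_{v\in X_i}x_v\Big)\wedge\Big(\bigvee_{j}\bigwedge_{v\in Y_j}\bar x_v\Big),$$
a depth-three formula with $2k+3\le s$ gates. The shared coordinates encode $G$ at no cost in gates. In the no-layout, a formula has to encode $G$ itself.

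**Lemma 12.** *For sufficiently large $s$ there is a choice of $G$ such that, for all sufficiently large $n$, the function of the no-layout has relative distance at least $1/12$ from every formula of size at most $s^{3/2}$.*

*Proof.* Put $s'=\lfloor s^{3/2}\rfloor$ and $d=\lceil\log_2(10s')\rceil$. Regard the $2k$ sets and the set of unused coordinates as *blocks*.

Given a formula $h$ of size at most $s'$, trim the distinct literal children of each gate as follows. Keep literals from only $d+2$ blocks, or from all blocks present if there are fewer. Within each kept block, keep $d$ literals of each sign, or all of them if there are fewer. Call the resulting formula $h'$.

Consider an AND gate and a cube $Q_{ij}$. If the kept literals involve at least $d$ variables outside $X_i\cup Y_j$, they are all true on at most a $2^{-d}$ fraction of $Q_{ij}$. Otherwise no block was dropped, and every deleted literal lies in $X_i$ or $Y_j$, where it has the same value as a kept literal. In both cases, trimming changes the conjunction of the literal children on at most a $2^{-d}$ fraction of $Q_{ij}$. OR gates are symmetric. So $h$ and $h'$ differ on at most a $1/10$ fraction of each $Q_{ij}$.

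Let $G(h')$ be the set of pairs $(i,j)$ such that $h'=1$ on at least half of $Q_{ij}$. This set does not change when variables are renamed within blocks. Since $h'$ has at most $2d(d+2)s'$ leaves, $G(h')$ belongs to a list, independent of $n$, of $2^{O(s'\log^3s)}=2^{o(k^2)}$ sets. A Hamming ball of radius $k^2/4$ contains at most $2^{0.82k^2}$ subsets of $[k]^2$. Hence some nonempty $G$ differs from every set in the list in at least $k^2/4$ pairs.

For each pair on which $G$ and $G(h')$ differ, $h$ differs from the constant $1_G(i,j)$ on at least $2/5$ of $Q_{ij}$. Two distinct cubes overlap in at most a $2^{-m}$ fraction of either. So for large $n$, at least a third of $Q_{ij}$ consists of points that lie in no other cube and on which $h\ne f$.

All the cubes have the same size $V$. Thus $f$ and $h$ differ on at least $k^2V/12$ points, while $|f^{-1}(1)|\le k^2V$. ∎

**Lemma 13.** *Permute the coordinates uniformly at random. If an algorithm makes at most $q\le\frac13\log_2n$ oracle calls, its acceptance probabilities on the two layouts differ by $o(1)$ as $n\to\infty$.*

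*Proof.* Fix the random bits of the algorithm. We may assume that it first receives $q$ samples and then makes at most $q$ queries.

Replace the sample oracle by an *ideal* oracle, which chooses $(i,j)\in G$ uniformly and returns a uniform point of $Q_{ij}$. In both layouts these cubes have equal sizes and overlap in at most a $2^{1-m}$ fraction. So the replacement changes the acceptance probabilities by $o(1)$.

The ideal oracle is defined for every layout. Fix the $q$ pairs that it chooses, and write the samples as the rows of a matrix. Given the layout, the columns are independent, and each is uniform apart from its forced entries.

Let the *base layout* be the yes-layout with all shared coordinates made unused. Its sets are disjoint and have size at least $m-k$. Each of our two layouts is obtained from it in at most $2k^2$ steps. A step adds one unused coordinate $v$ to a single set, or to a pair $X_i,Y_j$ with $(i,j)\notin G$. At least $m$ coordinates remain unused throughout.

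It suffices to bound the effect of one step, from a layout $\Lambda$ to a layout $\Lambda^+$. Consider three experiments:

- (I) the samples and the query answers come from $\Lambda$;
- (II) the samples come from $\Lambda^+$ and the answers from $\Lambda$;
- (III) the samples and the answers come from $\Lambda^+$.

*(I) versus (II).* Given $\Lambda$, the coordinate $v$ is uniform among the $u\ge m$ unused coordinates. Let $p\ge2^{-q}$ be the probability that a uniform column has the entries forced on $v$ in $\Lambda^+$. Let $K$ be the number of unused coordinates whose columns have these entries.

The likelihood ratio of the sample matrix in (II) to that in (I) is $K/(pu)$. In (I), $K$ is binomial with parameters $u$ and $p$. The total variation distance is therefore at most
$$\mathbb E\Big|\frac K{pu}-1\Big|\le\frac1{\sqrt{pu}}\le\sqrt{\frac{2^q}m}.$$

*(II) versus (III).* The sample matrix determines a decision tree with fewer than $2^q$ possible queries. A query $x$ is answered differently in the two experiments only if, for one of the at most two sets $T$ that $v$ joins, $v$ is the only coordinate of $T\cup\{v\}$ at which $x$ lacks the required value.

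Let $c$ be the number of coordinates of $T$ whose column equals that of $v$. Condition on the matrix, the set $T\cup\{v\}$, and the value of the column of $v$. By permutation symmetry, $v$ is uniform among the $c+1$ coordinates of this set with that column. So the event above has probability at most $\mathbb E[1/(c+1)]$.

At least $m-k$ coordinates of $T$ belong to no other set. Given the column of $v$, each of them matches it independently with probability at least $2^{-q}$. Hence $\mathbb E[1/(c+1)]\le2^q/(m-k)$. A union bound over queries and sets shows that (II) and (III) differ with probability at most $2\cdot4^q/(m-k)$.

Both bounds are $o(1)$, since $k$ is constant and $4^q\le n^{2/3}$. The number of steps is constant, so the lemma follows. ∎

Under every permutation of the coordinates, the function of the yes-layout belongs to $\mathcal C$. By Lemma 12, the function of the no-layout is $1/13$-far from $\mathcal C$. A tester must separate their acceptance probabilities by at least $1/3$, so by Lemma 13 it makes more than $\frac13\log_2n$ oracle calls. This proves Theorem 2. ∎
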